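\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\title[Nonparametric SEM for jump-diffusion processes]{Nonparametric SEM for jump-diffusion processes without measurement error: recovery of the latent path, at the minimax rate in dimension at least five}
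\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider structural equation modeling (SEM) for jump-diffusion processes when the equations are unknown and nonlinear. The observed process is an unknown bi-Lipschitz function, of H\"older order $\beta>2$, of a $d$-dimensional latent jump-diffusion with constant volatility and finitely many jumps. There is no additional measurement error, and a single path is sampled $n$ times on a fixed interval. In every dimension, we reconstruct each piece of the latent path between jumps, up to a rigid motion, at the rate $n^{-(\beta-2)/(2\beta)}$. We prove that this is the minimax rate when $d\geq5$, with no logarithmic gap. For recursive systems with a known order, the rate improves to $n^{-(\beta-1)/(2\beta)}$, which is again minimax when $d\geq5$. For square systems satisfying a nonlinearity condition, we also give a criterion that consistently selects the path diagram, up to the labeling of the equations.
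\end{abstract}

\maketitle

\section{Introduction}

Our subject is structural equation modeling (SEM) for jump-diffusion processes with unspecified equations. We begin with the model. An exogenous latent process $\xi$, an endogenous latent process $\eta$, a disturbance $\zeta$ and a $p$-dimensional observable process $X$ are related by
\begin{align*}
\eta_t=f_1(\eta_t,\xi_t)+\zeta_t,\qquad X_t=f_2(\xi_t,\eta_t),
\end{align*}
where $f_1$ and $f_2$ are unknown. The pair $(\xi,\zeta)$ is a jump-diffusion of dimension $d\leq p$ with a constant positive definite volatility matrix. An affine change of variables turns it into the solution of
\begin{align}
dZ_t=a(Z_{t-})dt+dW_t+\int c(Z_{t-},v)\,\mathsf{N}(dt,dv),\qquad Z_0=0,\label{Z}
\end{align}
where $W$ is a $d$-dimensional standard Wiener process and $\mathsf{N}$ is a Poisson random measure. If the structural equation determines $\eta_t$, the model has the reduced form
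\begin{align}
X_t=F(Z_t).\label{X}
\end{align}
We work with \eqref{Z} and \eqref{X}. The map $F:\R^d\to\R^p$ is only assumed to be bi-Lipschitz and $\beta$-smooth. The drift and the jump mechanism are unknown. The data are $X_{t_0},\dots,X_{t_n}$, where $t_i=ih$ and the horizon $T=nh$ does not grow. We ask how accurately these data determine the latent path.

Linear SEM for high-frequency data was developed by Kusano and Uchida, first for diffusions \cite{KU1} and then for jump-diffusions \cite{KU2}. They obtained a quasi-Akaike criterion in \cite{KU3} and a consistent quasi-Bayesian criterion in \cite{KU4}. Their theory needs no model for the drift or the jumps, because the latent volatility is constant. It does need linear equations and a list of parametric candidates. We show that constant latent volatility is enough to dispense with both. There is a price: their models contain additive measurement errors, whereas ours has no more latent sources than observed coordinates. Thus neither setting contains the other.

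Equation \eqref{X} is also a model of nonlinear independent component analysis. For independent observations such models are not identifiable; see Hyv\"arinen and Pajunen \cite{HP}. Singer and Coifman \cite{SC} introduced the continuous version of \eqref{Z}--\eqref{X}. They observed that the local covariance of $X$ reveals the Euclidean metric of the latent space, and theirs is the closest earlier work. Peterfreund et al.\ \cite{LOCA} use the same observation to recover the latent coordinates up to a rigid motion. Further identification results for processes are due to Levin \cite{Levin}, Schell and Oberhauser \cite{SO} and Wang et al.\ \cite{Wang}. These works rely on the law of the process, on long records, or on repeated short trajectories. For one path on a fixed interval, nonparametric estimation of a scalar diffusion coefficient was studied by Florens-Zmirou \cite{FZ} and Hoffmann \cite{Hoffmann}. That theory uses local time, which does not exist when $d\geq2$. We know of no earlier minimax rate for the recovery of $Z$ in \eqref{X}.

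The difficulty is the rotational indeterminacy of factor analysis. The spot covariance of $X$ determines the loading matrix $DF(Z_t)$ only up to a rotation, and this rotation can now change with $t$. A block of duration $r^2$ determines the shape of its own piece of the latent path, with relative error $r^{\beta-1}+(nr^2)^{-1/2}$. About $r^{-2}$ pieces must then be joined, and each joint adds an angular error. We join them in a way that respects time reversal, so that the errors accumulate like a random walk. The choice $r\asymp n^{-1/(2\beta)}$ gives the rate $n^{-(\beta-2)/(2\beta)}$ for $\beta>2$, with an exponent that depends on neither $d$ nor $p$.

Our main result is that, for $d\geq5$, no estimator avoids this accumulation. In these dimensions the past and the future of a Brownian path stay apart at most times. The path can be bent slightly at all such times, and the bending can be hidden in $F$. The perturbation has to follow the observed path, so we apply it to a posterior distribution.

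Section \ref{notation} fixes the notation and the assumptions. Section \ref{main} describes the estimator and states four theorems: the upper bound, the lower bound, the rate for recursive systems and the consistency of a selection criterion. Section \ref{examples} contains examples, and Section \ref{proofs} contains the proofs.

\section{Notation and Assumptions}\label{notation}

We write $|\cdot|$ for the Euclidean norm of a vector, of a matrix, or of the coefficients of a polynomial. The identity matrix is $\I$ and the orthogonal group is $O(d)$. For a $d\times d$ matrix $B$, let $\pol(B)=B(B^\top B)^{-1/2}$ if $B$ is invertible, and $\pol(B)=\I$ otherwise. Then
\begin{align}
\pol(B^\top)=\pol(B)^\top,\qquad |\pol(B)-O|\leq C|B-O|\quad\text{for all }O\in O(d).\label{pol}
\end{align}
Indeed, the polar factor is a nearest orthogonal matrix, and $|B-O|\geq1$ if $B$ is singular. We abbreviate $X_i=X_{t_i}$ and $\Delta_iX=X_i-X_{i-1}$, and likewise for other processes. Constants $C$ may change from line to line and do not depend on $n$ or $F$. We write $Y_n=O_*(b_n)$ if $\|Y_n\|_q\leq C_qb_n$ for every $q<\infty$, where $\|\cdot\|_q$ is the $L^q$ norm.

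Fix $\beta>2$ and $L>1$, and put $k=\lceil\beta\rceil-1$. The numbers $d$, $\beta$ and $L$ are treated as known. Let $\cF$ be the class of $C^k$ maps $F:\R^d\to\R^p$ such that
\begin{align*}
L^{-1}|z-z'|\leq|F(z)-F(z')|\leq L|z-z'|,\qquad |D^kF(z)-D^kF(z')|\leq L|z-z'|^{\beta-k}
\end{align*}
and $|D^jF|\leq L$ for $2\leq j\leq k$. We make the following assumptions.

\begin{enumerate}
\item[\textbf{[A1]}] The function $a$ is Lipschitz, and $c$ is Borel and never zero. The measure $\mathsf{N}$ is independent of $W$ and homogeneous in time, with finite total rate $\lambda_0\geq0$.
\item[\textbf{[A2]}] $F\in\cF$.
\end{enumerate}

If $p=d$, then $F$ is a diffeomorphism. With $G=F^{-1}$, the model is the system of structural equations
\begin{align*}
G^{(j)}(X_t)=Z^{(j)}_t,\qquad j=1,\dots,d.
\end{align*}
Its path diagram is $\cS_0=\{(j,u):\partial_uG^{(j)}\not\equiv0\}$. Let $\cF_{\rm rec}$ consist of the $F\in\cF$ for which $DF$ is everywhere lower triangular with positive diagonal. These are the recursive systems with a known order. The next condition is used only for model selection.

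\begin{enumerate}
\item[\textbf{[B]}] Almost surely, there is an interval without jumps on which, for every $u$, the functions $t\mapsto\partial_uG^{(j)}(X_t)$ with $(j,u)\in\cS_0$ are linearly independent.
\end{enumerate}

\begin{remark}\label{analytic}
Suppose that $G$ is real analytic and that the nonzero entries in each column of $DG$ are linearly independent functions on $\R^d$. Then \textbf{[B]} holds. Indeed, if a column has $b$ nonzero entries, the determinant of their values at $b$ points is a nonzero analytic function of those points. The values of $X$ at $b$ distinct positive times before the first jump have a joint density.
\end{remark}

The jump times of $Z$ divide $[0,T]$ into finitely many intervals $J$. The loss of an estimator $\hat Z=(\hat Z_i)_{i=0}^n$ is
\begin{align*}
\mathbf{L}_n(\hat Z)=\max_J\ \min_{O\in O(d),\,b\in\R^d}\ \max_{t_i\in J}|\hat Z_i-OZ_i-b|.
\end{align*}
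One rigid motion is unidentifiable even when $F$ is linear. Section \ref{jumpexample} shows why each interval needs its own. Since $F$ is Lipschitz, a bound on $\mathbf{L}_n$ also shows that the pairs $(\hat Z_i,X_i)$ recover the graph of $F$ over the latent path, up to the same motions.

\section{Main results}\label{main}

Set
\begin{align*}
\rho_n=n^{-\frac{\beta-2}{2\beta}},\qquad \varepsilon_n=n^{-\frac{\beta-1}{2\beta}},\qquad m=\lceil n^{1-1/\beta}\rceil,\qquad r=\sqrt{mh}.
\end{align*}
The estimator is constructed in three steps.

\emph{Step 1: cutting at the jumps.} Following the threshold method of \cite{KU2,KU4}, we cut the sample wherever $|\Delta_iX|>h^{1/3}$. Each remaining run is treated separately and is relabeled $X_0,\dots,X_N$. Let $M=\lfloor N/m\rfloor$. If $M<3$, we put $\hat Z=0$ on the run and ignore it afterwards. Block $l$ consists of the increments with $lm<i\leq(l+1)m$.

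\emph{Step 2: local charts.} For $1\leq l\leq M-1$, window $l$ is the union of blocks $l-1$ and $l$. Let the rows of $\Pi\in\R^{d\times p}$ be orthonormal leading eigenvectors of $\sum\Delta_iX(\Delta_iX)^\top$, the sum being over the window. Put
\begin{align*}
y_i=r^{-1}\Pi(X_{lm+i}-X_{lm})\quad(|i|\leq m),\qquad \bar y_i=\tfrac12(y_{i-1}+y_i).
\end{align*}
For a matrix-valued polynomial $g$ and a multi-index $\alpha$, define
\begin{align*}
\mathbf{T}_\alpha(g)=\sum_{i=1-m}^{m}\bar y_i^{\,\alpha}\bigl\{\Delta_iy(\Delta_iy)^\top g(\bar y_i)-m^{-1}\I\bigr\}.
\end{align*}
Let $\mathcal P$ be the set of polynomial maps $P:\R^d\to\R^d$ of degree at most $k$ with $P(0)=0$ and $|P|\leq L_1$. Here $L_1$ is a sufficiently large constant depending only on $(d,p,\beta,L)$. Write $g_P=(DP)^\top DP$, and set
\begin{align*}
\hat P\in\operatorname*{argmin}_{P\in\mathcal P}\sum_{|\alpha|\leq2k-2}|\mathbf{T}_\alpha(g_P)|^2,\qquad \hat G_l(x)=r\hat P\bigl(r^{-1}\Pi(x-X_{lm})\bigr).
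\end{align*}
The eigenvectors and the minimizer are chosen by fixed Borel rules, applied to the matrix and to the objective function. Consequently $\hat G_l$ does not change if its window is read backwards.

\emph{Step 3: joining the charts.} For $1\leq l\leq M-2$, let
\begin{align*}
R_l=\pol\Bigl(r^{-2}\sum_{i\in\text{block }l}\Delta_i\hat G_l(X)\,\bigl(\Delta_i\hat G_{l+1}(X)\bigr)^\top\Bigr).
\end{align*}
Put $A_1=\I$ and $A_l=R_1\cdots R_{l-1}$. Define $\hat Z_0=0$ and
\begin{align*}
\Delta_i\hat Z=A_l\,\Delta_i\hat G_l(X)\qquad(i\in\text{block }l,\ 1\leq l\leq M-1).
\end{align*}
We use the same formula with $l=1$ for $i\leq m$, and with $l=M-1$ for $i>Mm$. Aligning local charts is a familiar device in manifold learning; see Zhang and Zha \cite{ZZ}. What matters here is the symmetry of the construction in time.

\begin{theorem}\label{upper}
Let $p\geq d\geq1$. Under \textbf{[A1]}, the estimator above satisfies
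\begin{align*}
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{F\in\cF}\PP_F\bigl(\mathbf{L}_n(\hat Z)>K\rho_n\bigr)=0.
\end{align*}
\end{theorem}

The next theorem shows that this rate cannot be improved when $d\geq5$. The estimators in it may even use the law of $Z$.

\begin{theorem}\label{lower}
Let $p\geq d\geq5$. Under \textbf{[A1]},
\begin{align*}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{\tilde Z}\inf_{F\in\cF}\PP_F\bigl(\mathbf{L}_n(\tilde Z)\leq\delta\rho_n,\ Z\text{ has no jump on }[0,T]\bigr)=0,
\end{align*}
where $\tilde Z$ ranges over all estimators. In particular, for some $\delta>0$,
\begin{align*}
\liminf_{n\to\infty}\inf_{\tilde Z}\sup_{F\in\cF}\PP_F\bigl(\mathbf{L}_n(\tilde Z)>\delta\rho_n\bigr)\geq\tfrac12e^{-\lambda_0T}.
\end{align*}
\end{theorem}

Letting $\beta\downarrow2$ shows that, for $d\geq5$, no polynomial rate is attainable under a bound on two derivatives alone. Hence the threshold $\beta=2$ in Theorem \ref{upper} is sharp.

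A recursive structure fixes the rotation at every time. For $d\geq5$, this knowledge is worth exactly the factor $n^{1/(2\beta)}$.

\begin{theorem}\label{recursive}
Let $p=d$ and assume \textbf{[A1]}. There is an estimator for which the conclusion of Theorem \ref{upper} holds with $(\cF_{\rm rec},\varepsilon_n)$ in place of $(\cF,\rho_n)$. If $d\geq5$, Theorem \ref{lower} also holds with this replacement.
\end{theorem}

Finally, we turn to model selection, with $p=d$. A candidate diagram is any set $\cS\subset\{1,\dots,d\}^2$, so feedback loops are allowed. Let $B_{\cS^c}$ denote the entries of a matrix $B$ outside $\cS$. We define
\begin{align*}
\mathbf{IC}_n(\cS)=\rho_n^{-2}\sum_{\text{runs}}\ \min_{O\in O(d)}r^2\sum_{l=1}^{M-1}\bigl|\bigl(OA_lD\hat G_l(X_{lm})\bigr)_{\cS^c}\bigr|^2+(\#\cS)\log n .
\end{align*}
Permuting the rows of $\cS$ only relabels the equations, and it leaves $\mathbf{IC}_n$ unchanged.

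\begin{theorem}\label{selection}
Let $p=d$. Under \textbf{[A1]}, \textbf{[A2]} and \textbf{[B]}, with probability tending to one, the minimizers of $\mathbf{IC}_n$ are exactly the row permutations of $\cS_0$.
\end{theorem}

If the true system is recursive in some unknown order, then $\cS_0$ is the only row permutation of itself that contains the diagonal. In that case the diagram is recovered together with the direction of every arrow. This last step is the one used by Shimizu et al.\ \cite{LiNGAM}.

\begin{remark}
Some restriction on $d$ is needed in Theorem \ref{lower}. For $p=d=1$ every model is recursive up to a sign, and Theorem \ref{recursive} gives a faster rate. We do not determine the minimax rates for $d\leq4$. For $d=2,3$ the path meets itself, and closed loops may carry information that our estimator does not use.
\end{remark}

\section{Examples}\label{examples}

\subsection{Unknown structural and measurement equations}
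Let $\eta_t=f_1(\xi_t)+\zeta_t$ and $X_t=f_2(\xi_t,\eta_t)$. Suppose that $f_2$ is bi-Lipschitz, and that $f_1$ and $f_2$ have bounded derivatives of orders one to four. Then \textbf{[A2]} holds with $\beta=4$ and some $L$. Theorem \ref{upper} recovers $(\xi,\zeta)$ between jumps, up to an affine map, at the rate $n^{-1/4}$. The exponent is the same for any number of factors and indicators.

\subsection{A chain and a feedback loop}
Let $d\geq3$, and let
\begin{align*}
X^{(j)}_t=b_j\sin X^{(j-1)}_t+Z^{(j)}_t,\qquad |b_j|<1,\quad j=1,\dots,d,
\end{align*}
with $X^{(0)}=X^{(d)}$. The nonzero entries in column $u$ of $DG$ are $1$ and possibly a multiple of $\cos x^{(u)}$. Hence \textbf{[B]} holds by Remark \ref{analytic}. If all $b_j$ are nonzero, Theorem \ref{selection} recovers the loop up to the labeling of the equations. If only $b_1$ vanishes, it recovers the chain and its direction. The criterion does not use the form of the equations. In contrast, a linear chain and its reversal generate the same covariance matrices.

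\subsection{The size of a latent jump}\label{jumpexample}
Let $p=d$ and $c(z,v)=v$, and let the jump sizes have a positive density. Fix a unit vector $e$. Let $\chi$ be a smooth function with compact support that equals $0$ on the unit ball around $0$ and $1$ on the unit ball around $3e$. Compare $G(x)=x$ with $G'(x)=x+b\chi(x)e$ for a small $b>0$.

Consider the event that $X$ stays in the first ball, jumps once, and then stays in the second ball. It has positive probability, and by Girsanov's theorem the two laws of $X$ are equivalent on it. The two implied lengths of the latent jump differ by at least $b/5$. Thus this length has no consistent estimator, even under continuous observation.

\section{Proofs}\label{proofs}

Throughout, $r\asymp n^{-1/(2\beta)}$ and $n$ is large. We write $\varepsilon=r^{\beta-1}\asymp\varepsilon_n$ and $\rho=r^{\beta-2}\asymp\rho_n$. Note that
\begin{align}
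m^{-1/2}\asymp\varepsilon,\qquad M\leq Tr^{-2},\qquad \sqrt M\varepsilon+Mr\varepsilon\leq C\rho.\label{scales}
\end{align}
Until the proof of Theorem \ref{upper}, $Z$ is a Brownian motion started at an arbitrary point, and there is a single run with $N\leq n$. All bounds are uniform in the starting point, in $N$ and in $F\in\cF$.

\begin{lemma}\label{gram}
Let $\Lambda$ be the minimum of $\int_0^1P(W_t)^2dt$ over real polynomials $P$ of degree at most $2k-2$ with $|P|=1$. Then $\Lambda^{-1}$ has moments of all orders.
\end{lemma}

\begin{proof}
Let $\mathbf p$ be the vector of the $b$ monomials of degree at most $2k-2$. For an interval $J$, put $\Gamma(J)=\int_J\mathbf p(W_t)\mathbf p(W_t)^\top dt$. Then
\begin{align*}
\det\Gamma(J)=\frac1{b!}\int_{J^b}\det\bigl(\mathbf p(W_{s_1}),\dots,\mathbf p(W_{s_b})\bigr)^2ds
\end{align*}
has a positive mean. It is an $L^2$ limit of polynomials of degree at most $b'=4kb$ in finitely many Gaussian variables. The inequality of Carbery and Wright \cite{CW} states that such a polynomial $Y\neq0$ satisfies $\PP(|Y|\leq x\|Y\|_2)\leq Cb'x^{1/b'}$, whatever the number of variables. Hence $\PP(\det\Gamma(J)\leq x)\leq C_Jx^{1/b'}$.

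A translation acts on $\mathbf p$ by a matrix of determinant one. Thus $\det\Gamma(J)$ depends only on the increments of $W$ in $J$. Divide $[0,1]$ into $q$ equal intervals. Their determinants are independent, and each is at most $\det\Gamma([0,1])$. Therefore $\PP(\det\Gamma([0,1])\leq x)\leq C_qx^{q/b'}$ for every $q$. The lemma follows from $\Lambda\geq\det\Gamma([0,1])/(\tr\Gamma([0,1]))^{b-1}$.
\end{proof}

\begin{lemma}\label{chart}
Let $O_l=\pol\bigl(D(\hat G_l\circ F)(Z_{lm})\bigr)$. There are random variables $\Theta_l=O_*(1)$ such that
\begin{align*}
\bigl|D(\hat G_l\circ F)(z)-O_l\bigr|\leq\varepsilon\,\Theta_l\,\bigl(1+|z-Z_{lm}|/r\bigr)^C\qquad\text{for all }z\in\R^d .
\end{align*}
\end{lemma}

\begin{proof}
Let $w(t)=r^{-1}(Z_{(l+t)r^2}-Z_{lr^2})$ for $|t|\leq1$, where the subscripts are real times. This is a two-sided Brownian motion. Put $w_i=w(i/m)$ and
\begin{align*}
\Theta=1+\|w\|_{C^{1/4}}+\Lambda^{-1}+m\sum_i|\Delta_iw|^4+\sqrt m\sum_{|\alpha|\leq4k^2}\Bigl|\sum_iw_{i-1}^\alpha\bigl\{\Delta_iw(\Delta_iw)^\top-m^{-1}\I\bigr\}\Bigr|,
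\end{align*}
where $\Lambda$ is computed from $w$. Then $\Theta=O_*(1)$. For the third term this is Lemma \ref{gram}. For the last term, expand $w_{i-1}=(w_{i-1}-w_{-m})+w_{-m}$ and use Burkholder's inequality. The rest of the proof is deterministic. We write $x\preceq y$ for $x\leq C\Theta^Cy$.

Put $f(x)=r^{-1}\Pi\{F(Z_{lm}+rx)-X_{lm}\}$, so that $y_i=f(w_i)$. By \eqref{pol}, it suffices to find some $O\in O(d)$ such that
\begin{align}
|D(\hat P\circ f)(x)-O|\preceq\varepsilon(1+|x|)^C.\label{goal}
\end{align}
The left side is always at most $C(1+|x|)^k$. Hence \eqref{goal} is trivial if $\Theta>r^{-c_0}$, for any fixed $c_0>0$. We assume $\Theta\leq r^{-c_0}$, with $c_0$ so small that the finitely many expressions $\Theta^Cr^{1/2}$ below tend to zero.

\emph{An approximate inverse.} Let $B=DF(Z_{lm})$. The realized covariance of the window satisfies
\begin{align*}
\Bigl|r^{-2}\sum\Delta_iX(\Delta_iX)^\top-2BB^\top\Bigr|\preceq r.
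\end{align*}
Therefore the singular values of $Df(0)=\Pi B$, and of all $Df(w_i)$, are at least $1/(2L)$. The Taylor polynomial $f_k$ of $f$ at $0$ has the form $r^{-1}\phi(rx)$ with $|\phi|\leq C$, and
\begin{align}
|f(x)-f_k(x)|+|Df(x)-Df_k(x)|\leq C\varepsilon(1+|x|)^\beta.\label{taylor}
\end{align}
Let $\phi^-$ be the formal inverse of $\phi$, truncated at degree $k$. Put $P_*(y)=r^{-1}\phi^-(ry)$. It belongs to $\mathcal P$ if $L_1$ is large. The polynomial $P_*\circ f_k-\mathrm{id}$ has coefficients of order $r^k\leq\varepsilon$. Hence
\begin{align}
|D(P_*\circ f)(x)-\I|\leq C\varepsilon(1+|x|)^C.\label{inverse}
\end{align}

\emph{Estimation of $g_{P_*}$.} Put $\Sigma_i=Df(w_i)Df(w_i)^\top$. Uniformly in $P\in\mathcal P$ and $|\alpha|\leq2k-2$,
\begin{align}
\Bigl|\mathbf{T}_\alpha(g_P)-\frac1m\sum_iy_{i-1}^\alpha\{\Sigma_{i-1}g_P(y_{i-1})-\I\}\Bigr|\preceq\varepsilon.\label{T}
\end{align}
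To see this, first replace $\bar y_i$ by $y_{i-1}$ and $\Delta_iy$ by $Df(w_{i-1})\Delta_iw$. The cost is $\preceq\sum_i(|\Delta_iw|^3+m^{-1}|\Delta_iw|)\preceq m^{-1/2}$. The difference in \eqref{T} is then linear in the matrices $\Delta_iw(\Delta_iw)^\top-m^{-1}\I$. Replacing $f$ by $f_k$ in their weights costs $\preceq\varepsilon$, by \eqref{taylor}. The weights are now polynomials in $w_{i-1}$ of degree at most $4k^2$ with bounded coefficients. The definition of $\Theta$ gives \eqref{T}.

By \eqref{inverse}, $|\Sigma_ig_{P_*}(y_i)-\I|\preceq\varepsilon$. Thus $|\mathbf{T}_\alpha(g_{P_*})|\preceq\varepsilon$, and the same holds for the minimizer $\hat P$. Write $e=g_{\hat P}-g_{P_*}=\sum_\alpha e_\alpha y^\alpha$. Subtract the two instances of \eqref{T}, multiply by $e_\alpha^\top$, take traces and sum over $\alpha$. This gives
\begin{align*}
\frac1m\sum_i\tr\bigl\{e(y_{i-1})^\top\Sigma_{i-1}e(y_{i-1})\bigr\}\preceq\varepsilon|e|.
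\end{align*}
On the other hand, $\Sigma_i\geq(2L)^{-2}\I$, and
\begin{align*}
\frac1m\sum_i|e(y_{i-1})|^2\geq\int_0^1|e(\Pi Bw(t))|^2dt-C\Theta^C(r+m^{-1/4})|e|^2\geq\frac{|e|^2}{C\Theta}.
\end{align*}
Here we used $m^{-1/4}\leq Cr^{1/2}$. We conclude that $|e|\preceq\varepsilon$.

\emph{From $g_P$ to $P$.} The bound on $e(0)$ yields $O\in O(d)$ with $|D\hat P(0)-ODP_*(0)|\preceq\varepsilon$. Every $P$ satisfies, with $g=g_P$,
\begin{align*}
(\partial_uP)^\top\partial_i\partial_jP=\tfrac12(\partial_ig_{ju}+\partial_jg_{iu}-\partial_ug_{ij}).
\end{align*}
Differentiate this identity repeatedly at $0$. By induction on the degree, the coefficients of $P$ are polynomials in $DP(0)$, $DP(0)^{-1}$ and the coefficients of $g_P$. Since $g_{OP_*}=g_{P_*}$, we obtain $|\hat P-OP_*|\preceq\varepsilon$. Together with \eqref{inverse}, this proves \eqref{goal}.
\end{proof}

The errors at the joints need not be centered, and the triangle inequality would lose a factor $r^{-1}$. The next lemma avoids this loss. It is a discrete form of the forward and backward martingale decomposition of Lyons and Zheng \cite{LZ}.

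\begin{lemma}\label{odd}
Let $\Phi$ be a vector-valued function of a path with $3m$ steps that changes sign when the path is reversed. Suppose that $\Phi(z+W_0,\dots,z+W_{3m})=O_*(b)$ uniformly in $z$. Put $Y_l=\Phi(Z_{(l-1)m},\dots,Z_{(l+2)m})$. Then, uniformly in $u<v$,
\begin{align*}
\sum_{u\leq l<v}Y_l=O_*\bigl(b\sqrt{v-u}\bigr),\qquad\text{and}\qquad\max_{v<M}\Bigl|\sum_{1\leq l<v}Y_l\Bigr|=O_*\bigl(b\sqrt M\bigr).
\end{align*}
\end{lemma}

\begin{proof}
It is enough to prove the first bound for each residue class of $l$ modulo $3$. Relabel the terms of one class as $Y_0,Y_1,\dots$. They belong to adjacent time intervals $[s_j,s_{j+1}]$ of length $s=3r^2$, with $s_j\geq js$. Let $\phi(z)=\EE\Phi(z+W)$ and $\mathcal G_j=\sigma(Z_t;t\geq s_{j+1})$. With $e_j=\EE[Y_j|\mathcal G_j]+\phi(Z_{s_{j+1}})$, we have
\begin{align*}
2Y_j=\{Y_j-\phi(Z_{s_j})\}+\{Y_j-\EE[Y_j|\mathcal G_j]\}+\{\phi(Z_{s_j})-\phi(Z_{s_{j+1}})\}+e_j.
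\end{align*}
The first terms are martingale differences, and the second terms are reverse martingale differences. Burkholder's inequality applies to both. The third terms telescope.

It remains to bound $e_j$. Given $\mathcal G_j$, the reversed piece starts at $y=Z_{s_{j+1}}$. It is a Brownian bridge to an endpoint with law
\begin{align*}
N_d\bigl(y-(s/s_{j+1})(y-Z_0),\ s(1-s/s_{j+1})\I\bigr).
\end{align*}
A Brownian motion from $y$ has the same bridges and the endpoint law $N_d(y,s\I)$. The Hellinger distance $H_j$ between the two path laws therefore satisfies
\begin{align*}
H_j\leq C\,\frac{\sqrt s\,|y-Z_0|+s}{s_{j+1}}=O_*\bigl((j+1)^{-1/2}\bigr).
\end{align*}
Since $\Phi$ is odd, its means under these laws are $-\EE[Y_j|\mathcal G_j]$ and $\phi(y)$. The Cauchy--Schwarz inequality gives
\begin{align*}
|e_j|\leq CH_j\bigl(\EE[|Y_j|^2|\mathcal G_j]+b^2\bigr)^{1/2}=O_*\bigl(b(j+1)^{-1/2}\bigr).
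\end{align*}
Summing proves the first assertion. The second follows from the maximal inequality of M\'oricz \cite{Moricz}: for $q>2$, a bound $b\sqrt{v-u}$ on the $L^q$ norms of all sums over intervals implies the bound $C_qb\sqrt M$ for the maximal partial sum.
\end{proof}

\begin{proposition}\label{brownian}
We have
\begin{align*}
\max_l|A_lO_l-O_1|=O_p(\rho),\qquad\max_{i\leq N}|\hat Z_i-O_1(Z_i-Z_0)|=O_p(\rho).
\end{align*}
\end{proposition}

\begin{proof}
By Lemma \ref{chart}, the matrix whose polar factor is $R_l$ equals $O_lO_{l+1}^\top+O_*(\varepsilon)$. By \eqref{pol}, the orthogonal matrix $E_l=O_l^\top R_lO_{l+1}$ satisfies $E_l-\I=O_*(\varepsilon)$.

The matrix $E_l$ is a fixed function of the latent path on blocks $l-1$, $l$ and $l+1$. Reversal of this path exchanges $(\hat G_l,O_l)$ with $(\hat G_{l+1},O_{l+1})$, and so it replaces $E_l$ by $E_l^\top$. Orthogonality gives
\begin{align*}
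E_l-\I=\tfrac12(E_l-E_l^\top)-\tfrac12(E_l-\I)^\top(E_l-\I).
\end{align*}
Lemma \ref{odd} applies to the first term, and the second term is $O_*(\varepsilon^2)$. In view of \eqref{scales}, the sums $S_{u,v}=\sum_{u\leq l<v}(E_l-\I)$ satisfy
\begin{align}
S_{u,v}=O_*\bigl(\varepsilon\sqrt{v-u}\bigr),\qquad\max_v|S_{1,v}|=O_*(\rho).\label{S}
\end{align}

We now pass from sums to the products $H_{u,v}=E_u\cdots E_{v-1}$. Let $\bar\varepsilon=\varepsilon\rho^{-1/4}$. Since $\rho$ is polynomially small, \eqref{S} and a union bound show that, with probability tending to one, $|S_{u,v}|\leq\bar\varepsilon\sqrt{v-u}$ for all $u<v$. On this event we claim that $D_{u,v}=H_{u,v}-\I-S_{u,v}$ satisfies
\begin{align}
|D_{u,v}|\leq2\bar\varepsilon^2(v-u)\lceil\log_2(v-u)\rceil.\label{D}
\end{align}
This is clear for $v-u=1$. Otherwise, split the interval into two nearly equal parts at $u'$, and use
\begin{align*}
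D_{u,v}=D_{u,u'}+D_{u',v}+(H_{u,u'}-\I)(H_{u',v}-\I).
\end{align*}
As $\bar\varepsilon\sqrt M\log M\to0$, the induction hypothesis bounds the two factors by $2\bar\varepsilon\sqrt{u'-u}$ and $2\bar\varepsilon\sqrt{v-u'}$. Their product is at most $2\bar\varepsilon^2(v-u)$, which proves \eqref{D}. Thus $\max|D_{u,v}|\leq C\rho^{3/2}\log n=o(\rho)$. Since $A_lO_l=O_1H_{1,l}$, the first assertion follows from \eqref{S}.

For $i$ in block $l$,
\begin{align*}
O_1^\top\Delta_i\hat Z-\Delta_iZ=(H_{1,l}-\I)\Delta_iZ+H_{1,l}O_l^\top\Delta_i\{\hat G_l(X)-O_lZ\}.
\end{align*}
The last term telescopes within the block. By Lemma \ref{chart}, its maximal partial sum over the block is $O_*(r\varepsilon)$. The same holds on the two end pieces. Its total contribution is therefore $O_*(Mr\varepsilon)=O_*(\rho)$.

In the first term, replace $H_{1,l}$ by $H_{1,l-1}$ for $l\geq2$. This also costs $O_*(Mr\varepsilon)$. The matrix $H_{1,l-1}$ is determined by the path up to the start of block $l$. What remains is a martingale transform of $Z$ whose integrand is uniformly $O_p(\rho)$. Stopping it when the integrand exceeds $K\rho$ and applying Doob's inequality shows that its maximum is $O_p(\rho)$.
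\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
The law of $Z$ does not depend on $F$ or $n$, and $Z$ has finitely many jumps, all nonzero. Since $F$ is bi-Lipschitz, Step 1 cuts at exactly the sampling intervals that contain a jump, with probability tending to one uniformly in $F$.

Condition on the jump times. From the first sampling time of a run until the next jump, $Z$ solves $dZ_t=a(Z_t)dt+dW_t$. With probability as close to one as we wish, $Z$ stays in a fixed ball, so we may take $a$ bounded. Given its starting point, the run then has a density with respect to Wiener measure whose second moment is uniformly bounded. Hence Proposition \ref{brownian} holds on every run. The number of runs is tight, and the theorem follows.
\end{proof}

We turn to the lower bound. It is an inequality of van Trees type; see Gill and Levit \cite{GL}. The use of a slowly varying rotation goes back to the spin-wave argument of Mermin \cite{Mermin}. Here the rotation varies along the observed path.

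Until the end of the proof of Theorem \ref{lower}, let $Z=W$ and $p=d\geq5$. We now take $r\asymp n^{-1/(2\beta)}$ to be a power of $2$. Fix $\beta'\in(2,\beta)$, and choose $\nu>0$ so small that
\begin{align}
\gamma_1:=3+3\nu<1+\beta',\qquad\gamma_2:=2+2\nu+(1+\nu)\gamma_1<1+\beta+\beta'.\label{gamma}
\end{align}
Let $n_1=\lfloor n/3\rfloor$ and $n_2=\lceil2n/3\rceil$. Given $K\geq1$, call an index $j\in(n_1,n_2)$ a \emph{hinge} if, for all $i\leq j\leq i'$,
\begin{align}
t_{i'}-t_i\leq Kr^2\Bigl(1+\frac{|X_{i'}-X_i|}r\Bigr)^{2+\nu},\qquad|X_j-X_i|\leq Kr\Bigl(1+\frac{|X_{i'}-X_i|}r\Bigr)^{1+\nu}.\label{hinge}
\end{align}
The next lemma is a quantitative form of the abundance of cut times in dimension at least five; compare Erd\H{o}s and Taylor \cite{ET}. It is the only place where $d\geq5$ is needed.

\begin{lemma}\label{hinges}
The probability that a given $j\in(n_1,n_2)$ is not a hinge tends to zero as $K\to\infty$, uniformly in $n$, $j$ and $F\in\cF$.
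\end{lemma}

\begin{proof}
Let $w$ be a two-sided Brownian motion. By scaling and the bi-Lipschitz bound, it suffices to find an almost surely finite $K$ such that
\begin{align*}
t-s\leq K(1+|w(t)-w(s)|)^{2+\nu},\qquad|w(s)|\leq K(1+|w(t)-w(s)|)^{1+\nu}\qquad(s\leq0\leq t).
\end{align*}
Let $u$ be a large power of $2$, and put $x=u^{1/(2+\nu)}$. Consider the event that $|w(t)-w(s)|\leq x$ for some $s\leq0\leq t$ with $u\leq t-s\leq2u$. The possible pairs $(s,t)$ are covered by $C(u/x^2)^2$ pairs of intervals of length $x^2$, each pair separated by at least $u/2$. The increment across the gap is independent of the oscillations on the two intervals, and its density is at most $Cu^{-d/2}$. Each pair thus contributes at most $C(x/\sqrt u)^d$.

The event therefore has probability at most $C(x/\sqrt u)^{d-4}$, which is summable over $u$. The Borel--Cantelli lemma gives the first inequality. The second follows from the first, because $|w(s)|(1+|s|)^{-(1+\nu)/(2+\nu)}$ is almost surely bounded.
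\end{proof}

We use a tensor basis of compactly supported orthonormal wavelets of class $C^{k+1}$; see Daubechies \cite{Daubechies}. Let $\psi_Q$ run over the scaling functions of scale $\sigma_Q=1$ and the wavelets of scales $\sigma_Q\in\{1,1/2,\dots,r\}$. We normalize them by $\int\psi_Q^2=\sigma_Q^d$, and we write $w_Q=\sigma_Q^{-d}\int w\psi_Q$. Fix a point $x_Q\in\supp\psi_Q$ for each $Q$.

Let $\cV$ be the space of all the locally finite sums $\sum_Qw_Q\psi_Q$. It contains the affine functions, whose wavelet coefficients vanish. The projection $\mathsf P_\sigma w=\sum_{\sigma_Q\geq\sigma}w_Q\psi_Q$ satisfies
\begin{align}
|\mathsf P_\sigma w(x)|+\sigma|D\mathsf P_\sigma w(x)|\leq C\sup_{|y-x|\leq C\sigma}|w(y)|.\label{proj}
\end{align}

The following objects depend only on the observations. Let $\iota(x)$ be the least index of an observation nearest to $x$. For a function $w$, put
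\begin{align*}
\tau_i=h\,\#\{\text{hinges }j\leq i\},\qquad\cU_iw=h\sum_{\text{hinges }j\leq i}\{w-w(X_j)\},\qquad\cU w(x)=\cU_{\iota(x)}w(x).
\end{align*}
Note that $\cU_iw-\tau_iw$ is a constant function. Call $Q$ \emph{near} if $\supp\psi_Q$ is within distance $\sigma_Q$ of some observation. Define a linear operator $\cA$ on $\cV$ by
\begin{align*}
(\cA w)_Q=\begin{cases}(\cU w)_Q&\text{if $Q$ is near},\\(\cU_{\iota(x_Q)}w)_Q&\text{otherwise}.\end{cases}
\end{align*}
It acts on vector-valued functions componentwise. If $\Omega$ is skew-symmetric, then $\Omega\,\cU_iG$ is the infinitesimal rigid motion obtained by turning the latent path by $h\Omega$ at every hinge up to $i$. The next lemma shows that $\cA$ imitates $\cU_i$ near $X_i$, for all $i$ at once. Put $\omega_i(x)=1+|x-X_i|/r$. From now on, constants may depend on $K$.

\begin{lemma}\label{operator}
Let $w\in\cV$ satisfy $|w-b_0|\leq b\,\omega_i^\gamma$ for some constants $b_0$, $b$ and $\gamma\geq0$. Then
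\begin{align*}
|\cA w-\cU_iw|+r|D(\cA w-\cU_iw)|\leq Cbr^2\omega_i^{2+2\nu+(1+\nu)\gamma}.
\end{align*}
\end{lemma}

\begin{proof}
We have $|X_{\iota(x)}-X_i|\leq2|x-X_i|$. If $j$ is a hinge between $i$ and $\iota(x)$, then \eqref{hinge} gives
\begin{align}
|\tau_{\iota(x)}-\tau_i|\leq Cr^2\omega_i(x)^{2+\nu},\qquad\omega_i(X_j)\leq C\omega_i(x)^{1+\nu}.\label{clock}
\end{align}
The first bound is trivial if there is no such hinge. Consequently, whenever $\omega_i(x')$ and $\omega_i(y)$ are at most $\omega$,
\begin{align}
|\cU_{\iota(x')}w(y)-\cU_iw(y)|\leq Cbr^2\omega^{2+\nu+(1+\nu)\gamma}.\label{U}
\end{align}

Fix $x$, and let $\sigma$ be the least power of $2$ that is at least $r\vee|x-X_i|$. Expand $(\cA w-\cU_iw)(x)$ in the functions $\psi_Q$ whose supports contain $x$. Those with $\sigma_Q\geq\sigma$, if there are any, are near. They contribute $\mathsf P_\sigma(\cU w-\cU_iw)(x)$, which is controlled by \eqref{proj} and by \eqref{U} with $\omega=C\omega_i(x)$. There are at most $C(1+\log\omega_i(x))\leq C\omega_i(x)^\nu$ other terms. Each of them, near or not, is controlled by \eqref{U} with the same $\omega$. This proves the bound on the values. The bound on the derivative follows from \eqref{proj} with $\sigma=r$, since $\mathsf P_r$ is the identity on $\cV$.
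\end{proof}

We now define the prior. Fix $R\geq1$. Let $\cQ$ be the finite set of indices whose supports meet the ball of radius $R+R_0$ around $0$, where $R_0-1$ bounds the diameters of all the supports. Put
\begin{align*}
G(x)=x+\sum_{Q\in\cQ}a_Q\vartheta_Q\psi_Q(x),\qquad a_Q=\kappa r^\beta(\sigma_Q/r)^{\beta'},\qquad F=(G-G(0))^{-1}.
\end{align*}
The vectors $\vartheta_Q\in\R^d$ are independent of each other and of $W$, with density $\varphi(\vartheta)\propto(1-|\vartheta|^2)_+^4$.

The terms of scale $\sigma$ have H\"older norm of order $\beta$ at most $C\kappa(\sigma/r)^{\beta'-\beta}$, and these bounds are summable. Hence $F\in\cF$ if $\kappa$ is a small constant. Moreover $\sup_x|G(x)-x|\leq Cr^{\beta-\beta'}$, so that $X-W\to0$ uniformly.

Since $X_0=0$, the posterior density of $(G_Q)_{Q\in\cQ}$ is
\begin{align}
\pi(G)\propto\prod_{i=1}^n\exp\Bigl\{-\frac{|\Delta_iG(X)|^2}{2h}\Bigr\}\det DG(X_i)\ \times\prod_{Q\in\cQ}\varphi\Bigl(\frac{G_Q-\mathrm{id}_Q}{a_Q}\Bigr).\label{posterior}
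\end{align}
It is a $C^3$ function with compact support. Fix a skew-symmetric matrix $\Omega\neq0$. Let $\cE$ be the event that
\begin{gather*}
\max_i|X_i|\leq R,\qquad\max_i|\Delta_iX|\leq r,\qquad\tau_n\geq T/6,\\
|X_{n_1}^\top\Omega(X_n-X_{n_2})|\geq1/R,\qquad|X_n^{(d)}|\geq1/R.
\end{gather*}
It depends only on the observations. By Lemma \ref{hinges} and Markov's inequality, $\limsup_n\PP(\cE^c)$ is arbitrarily small when $K$ and $R$ are large. Constants may now also depend on $R$.

Given observations in $\cE$, the $\cQ$-coefficients of $\cA w$ depend only on the $\cQ$-coefficients of $w$. Thus
\begin{align*}
G^s=\exp(s\rho\,\Omega\cA)G
\end{align*}
defines a linear flow on the finite-dimensional space of these coefficients. It preserves Lebesgue measure because $\tr\Omega=0$. Let $\partial$ denote differentiation along the flow.

\begin{proposition}\label{information}
Under the joint law of $G$ and $W$, we have $\EE[\mathbf 1_\cE(\partial\log\pi)^2]\leq C$.
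\end{proposition}

\begin{proof}
Since $\int\partial^2\pi=0$, the posterior means of $(\partial\log\pi)^2$ and $-\partial^2\log\pi$ are equal. We bound the contribution of each factor in \eqref{posterior} to the second of these.

The matrix $\Omega$ commutes with $\cA$. For any $i$, the first two derivatives of $\exp(-s\rho\tau_i\Omega)G^s$ at $s=0$ are therefore given by
\begin{align*}
g_{1,i}=\rho\,\Omega(\cA-\tau_i)G,\qquad g_{2,i}=\rho^2\Omega^2(\cA-\tau_i)^2G.
\end{align*}
We have $|G-G(X_i)|\leq Cr\omega_i$. Apply Lemma \ref{operator} first to $G$ and then to $(\cA-\tau_i)G$. This gives constant vectors $b_{1,i}$ and $b_{2,i}$, both zero for $i=0$, such that
\begin{align}
|g_{1,i}-b_{1,i}|+r|Dg_{1,i}|\leq C\rho r^3\omega_i^{\gamma_1},\qquad|g_{2,i}-b_{2,i}|+r|Dg_{2,i}|\leq C\rho^2r^5\omega_i^{\gamma_2}.\label{g}
\end{align}

\emph{The likelihood.} The $i$-th likelihood factor is unchanged when $G$ is multiplied by a rotation. We may thus differentiate it along $\exp(-s\rho\tau_i\Omega)G^s$. With $B=DG(X_i)^{-1}$, the second derivative of its logarithm is
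\begin{align*}
-\frac{|\Delta_ig_{1,i}(X)|^2+(\Delta_iG(X))^\top\Delta_ig_{2,i}(X)}h+\tr\{BDg_{2,i}(X_i)\}-\tr\{(BDg_{1,i}(X_i))^2\}.
\end{align*}
On $\cE$ we have $\omega_i\leq2$ on the segment from $X_{i-1}$ to $X_i$. By \eqref{g}, the absolute value of the display is at most $C\rho^2r^4(1+|\Delta_iX|^2/h)$. The sum over $i$ has expectation at most $Cn\rho^2r^4=Cnr^{2\beta}\leq C$.

\emph{The prior.} If $\psi_Q$ is a wavelet, then $\mathrm{id}_Q=0$, so its prior factor is also invariant under rotations. If such a $Q$ is not near, the flow only rotates $G_Q$, and the factor is constant. If it is near, choose $i$ with $X_i$ within distance $\sigma_Q$ of its support, and use \eqref{g}. The constants $b_{1,i}$ and $b_{2,i}$ do not affect wavelet coefficients. If $\psi_Q$ is a scaling function, use \eqref{g} with $i=0$; since $\tau_0=0$, no invariance is needed.

In both cases, with $\lambda=\sigma_Q/r$, the second derivative of the logarithm of the factor is bounded by
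\begin{align*}
\frac C{(1-|\vartheta_Q|^2)^2}\Bigl\{\frac{\rho^2r^6\lambda^{2\gamma_1}}{a_Q^2}+\frac{\rho^2r^5\lambda^{\gamma_2}}{a_Q}\Bigr\}.
\end{align*}
The weight $(1-|\vartheta_Q|^2)^{-2}$ has a finite prior mean.

If $Q$ is near, then $W$ hits the ball of radius $C\sigma_Q$ around $G(x_Q)-G(0)$. The formula for the probability that Brownian motion hits a ball gives
\begin{align*}
\PP(Q\text{ is near}\mid G)\leq C\bigl(1+|x_Q|/\sigma_Q\bigr)^{2-d}.
\end{align*}
The right side is deterministic, and its sum over the $Q\in\cQ$ of scale $\sigma$ is at most $C\sigma^{-2}$. The number of scaling functions in $\cQ$ is bounded. Hence the prior contributes at most
\begin{align*}
C\sum_\lambda(r\lambda)^{-2}\Bigl\{\frac{\rho^2r^6\lambda^{2\gamma_1}}{r^{2\beta}\lambda^{2\beta'}}+\frac{\rho^2r^5\lambda^{\gamma_2}}{r^\beta\lambda^{\beta'}}\Bigr\}=C\sum_\lambda\bigl\{\lambda^{2(\gamma_1-1-\beta')}+r^{\beta-1}\lambda^{\gamma_2-2-\beta'}\bigr\},
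\end{align*}
where $\lambda$ runs over the powers of $2$ in $[1,1/r]$. Since $r^{\beta-1}\leq\lambda^{1-\beta}$, this sum is bounded by \eqref{gamma}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Consider
\begin{align*}
\Psi=(Z_{n_1}-Z_0)^\top(Z_n-Z_{n_2})=\{G(X_{n_1})-G(X_0)\}^\top\{G(X_n)-G(X_{n_2})\}.
\end{align*}
It is invariant under rigid motions of the latent path. Let $\tilde\Psi$ be the same expression computed from an estimator $\tilde Z$. On $\cE$, the inequality $\mathbf{L}_n(\tilde Z)\leq\delta\rho_n$ with $\delta\leq1$ implies $|\tilde\Psi-\Psi|\leq C_1\delta\rho$.

Lemma \ref{operator} gives $\partial G(X_i)=\rho\,\Omega\,\cU_iG(X_i)+O(\rho r^3)$. Moreover $\cU_0=\cU_{n_1}=0$ and $\cU_{n_2}=\cU_n$. Hence, on $\cE$ and uniformly over the support of the prior,
\begin{align*}
\partial\Psi=\rho\bigl\{\tau_nX_{n_1}^\top\Omega(X_n-X_{n_2})+o(1)\bigr\}.
\end{align*}
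So $|\partial\Psi|\geq\rho/C$, and the sign of $\partial\Psi$ is determined by the observations.

Let $\chi$ be a nondecreasing $C^1$ function with $|\chi|\leq2$ and $\chi'=1$ on $[-1,1]$. Put $Y=\chi((\Psi-\tilde\Psi)/(C_1\delta\rho))$. The flow does not move the observations, so $\partial\tilde\Psi=0$. Integration by parts gives, on $\cE$,
\begin{align*}
\frac1{C\delta}\,\PP\bigl(|\Psi-\tilde\Psi|\leq C_1\delta\rho\bigm|X_0,\dots,X_n\bigr)\leq\Bigl|\int(\partial Y)\pi\Bigr|=\Bigl|\int Y\partial\pi\Bigr|\leq2\int|\partial\log\pi|\,\pi .
\end{align*}
By Proposition \ref{information},
\begin{align}
\PP\bigl(\mathbf{L}_n(\tilde Z)\leq\delta\rho_n\bigr)\leq\PP(\cE^c)+C\delta,\label{final}
\end{align}
where $C$ does not depend on $\tilde Z$, $\delta$ or $n$. The left side is an average over $F\in\cF$. Let $n\to\infty$, then $\delta\downarrow0$, and then $K,R\to\infty$. This proves the first assertion for $Z=W$ and $p=d$. For $p>d$, append $p-d$ zero coordinates to $F$.

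Under \textbf{[A1]}, the law of $Z$ restricted to the event of no jump is absolutely continuous with respect to Wiener measure. Its density depends on neither $n$ nor $F$, so the first assertion carries over. This event has probability $e^{-\lambda_0T}$, which gives the second assertion.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{recursive}}]
As in the two preceding proofs, we may suppose that $Z$ is a Brownian motion.

\emph{Upper bound.} We return to $r=\sqrt{mh}$. Let $V_l$ be the orthogonal matrix for which $V_lD\hat G_l(X_{lm})$ is lower triangular with positive diagonal, with $V_l=\I$ if $D\hat G_l(X_{lm})$ is singular. Lemma \ref{chart} gives
\begin{align}
D\hat G_l(X_{lm})=O_lDG(X_{lm})+O_*(\varepsilon).\label{jacobian}
\end{align}
The matrix $DG$ is lower triangular with positive diagonal, and the factorization is smooth on the invertible matrices. Hence $V_lO_l=\I+O_*(\varepsilon)$.

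On block $l$, for $1\leq l\leq M-2$, estimate $\Delta_iZ$ by
\begin{align*}
\tfrac12\bigl\{V_l\Delta_i\hat G_l(X)+V_{l+1}\Delta_i\hat G_{l+1}(X)\bigr\}.
\end{align*}
On the two end pieces, use $V_l\Delta_i\hat G_l(X)$ with $l=1$ and $l=M-1$. By Lemma \ref{chart}, the maximal error accumulated within one block or end piece is $O_*(r\varepsilon)$. The largest of these errors is $O_p(\sqrt Mr\varepsilon)=O_p(\varepsilon)$. The total error over block $l$ is an odd function of the latent path on three blocks. By Lemma \ref{odd}, the partial sums of these totals are also uniformly $O_p(\varepsilon)$.

\emph{Lower bound.} Use the prior above with scalar $\vartheta_Q$, and perturb only the last coordinate of $G$. Then $F\in\cF_{\rm rec}$. Replace the flow by the translation
\begin{align*}
G^s=G+sv\,e_d,\qquad v=\varepsilon\sum_{Q\text{ near}}(\tau_{\iota(\cdot)})_Q\psi_Q,
\end{align*}
where $e_d$ is the last basis vector. Within distance $r$ of $X_i$ we have $v=\varepsilon\mathsf P_r\tau_{\iota(\cdot)}$. Since $\varepsilon=\rho r$, \eqref{proj} and \eqref{clock} give $|v-\varepsilon\tau_i|+r|Dv|\leq C\rho r^3$ there. Also, \eqref{clock} gives $|v_Q|\leq C\rho r^3(\sigma_Q/r)^{\gamma_1}$ for near $Q$.

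These are the bounds used for $g_{1,i}$ in Proposition \ref{information}, and the second derivative of the flow is now zero. So that proposition holds for the new flow. For the invariant $\Psi=|Z_n-Z_0|^2$ we have, on $\cE$,
\begin{align*}
\partial\Psi=2\varepsilon\bigl\{\tau_nX_n^{(d)}+o(1)\bigr\}.
\end{align*}
The argument leading to \eqref{final} now applies with $\varepsilon$ in place of $\rho$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{selection}}]
Proposition \ref{brownian} and \eqref{jacobian}, transferred as in the proof of Theorem \ref{upper}, show that on each run
\begin{align}
\max_l\bigl|A_lD\hat G_l(X_{lm})-O_1DG(X_{lm})\bigr|=O_p(\rho+\sqrt M\varepsilon)=O_p(\rho).\label{allJ}
\end{align}
If $\cS$ contains a row permutation of $\cS_0$, it follows that $\mathbf{IC}_n(\cS)=(\#\cS)\log n+O_p(1)$.

For any other $\cS$, \eqref{allJ} and the convergence of Riemann sums give
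\begin{align*}
\rho_n^2\,\mathbf{IC}_n(\cS)\stackrel{p}{\longrightarrow}\sum_J\min_{O\in O(d)}\int_J\bigl|(ODG(X_t))_{\cS^c}\bigr|^2dt.
\end{align*}
We show that the limit is almost surely positive. The argument on supports is of the kind used for sparse nonlinear mixing by Zheng, Ng and Zhang \cite{ZNZ}.

Suppose that the integral vanishes for some $O$ on the interval given by \textbf{[B]}. Since $\det O\neq0$, there is a permutation $\varpi$ with $O_{i\varpi(i)}\neq0$ for all $i$. For $(i,u)\notin\cS$, the function $\sum_jO_{ij}\partial_uG^{(j)}(X_t)$ vanishes on that interval. Then \textbf{[B]} forces $(\varpi(i),u)\notin\cS_0$. Thus $\cS$ contains a row permutation of $\cS_0$, which is a contradiction.

There are finitely many candidates, and $\rho_n^{-2}/\log n\to\infty$. With probability tending to one, every minimizer therefore contains a row permutation of $\cS_0$ and has the least possible cardinality. All row permutations of $\cS_0$ have the same value of $\mathbf{IC}_n$, and the theorem follows.
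\end{proof}

\begin{thebibliography}{99}

\bibitem{CW} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} \textbf{8}, 233--248.

\bibitem{Daubechies} Daubechies, I. (1992). \emph{Ten Lectures on Wavelets}. SIAM.

\bibitem{ET} Erd\H{o}s, P. and Taylor, S. J. (1960). Some intersection properties of random walk paths. \emph{Acta Math. Acad. Sci. Hungar.} \textbf{11}, 231--248.

\bibitem{FZ} Florens-Zmirou, D. (1993). On estimating the diffusion coefficient from discrete observations. \emph{J. Appl. Probab.} \textbf{30}, 790--804.

\bibitem{GL} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} \textbf{1}, 59--79.

\bibitem{Hoffmann} Hoffmann, M. (1999). $L_p$ estimation of the diffusion coefficient. \emph{Bernoulli} \textbf{5}, 447--481.

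\bibitem{HP} Hyv\"arinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. \emph{Neural Networks} \textbf{12}, 429--439.

\bibitem{KU1} Kusano, S. and Uchida, M. (2023). Structural equation modeling with latent variables for diffusion processes and its application to sparse estimation. arXiv:2305.02655.

\bibitem{KU2} Kusano, S. and Uchida, M. (2025). Statistical inference in SEM for diffusion processes with jumps based on high-frequency data. arXiv:2505.12712.

\bibitem{KU3} Kusano, S. and Uchida, M. (2025). Akaike-type information criterion of SEM for jump-diffusion processes based on high-frequency data. arXiv:2511.14333.

\bibitem{KU4} Kusano, S. and Uchida, M. (2026). QBIC of SEM for jump-diffusion processes based on high-frequency data. arXiv:2604.12093.

\bibitem{Levin} Levin, D. N. (2009). Performing nonlinear blind source separation with signal invariants. arXiv:0904.0643.

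\bibitem{LZ} Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} \textbf{157--158}, 249--271.

\bibitem{Mermin} Mermin, N. D. (1967). Absence of ordering in certain classical systems. \emph{J. Math. Phys.} \textbf{8}, 1061--1064.

\bibitem{Moricz} M\'oricz, F. (1976). Moment inequalities and the strong laws of large numbers. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{35}, 299--314.

\bibitem{LOCA} Peterfreund, E., Lindenbaum, O., Dietrich, F., Bertalan, T., Gavish, M., Kevrekidis, I. G. and Coifman, R. R. (2020). Local conformal autoencoder for standardized data coordinates. \emph{Proc. Natl. Acad. Sci. USA} \textbf{117}, 30918--30927.

\bibitem{SO} Schell, A. and Oberhauser, H. (2023). Nonlinear independent component analysis for discrete-time and continuous-time signals. \emph{Ann. Statist.} \textbf{51}, 487--518.

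\bibitem{LiNGAM} Shimizu, S., Hoyer, P. O., Hyv\"arinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. \emph{J. Mach. Learn. Res.} \textbf{7}, 2003--2030.

\bibitem{SC} Singer, A. and Coifman, R. R. (2008). Non-linear independent component analysis with diffusion maps. \emph{Appl. Comput. Harmon. Anal.} \textbf{25}, 226--239.

\bibitem{Wang} Wang, Y., Wang, W., Li, H., Gong, M. and Zhang, K. (2026). Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228.

\bibitem{ZZ} Zhang, Z. and Zha, H. (2004). Principal manifolds and nonlinear dimensionality reduction via tangent space alignment. \emph{SIAM J. Sci. Comput.} \textbf{26}, 313--338.

\bibitem{ZNZ} Zheng, Y., Ng, I. and Zhang, K. (2022). On the identifiability of nonlinear ICA: sparsity and beyond. \emph{Advances in Neural Information Processing Systems} \textbf{35}.

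\end{thebibliography}

\end{document}
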